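# Kernel estimators for transition densities of uniformly ergodic chains: a short proof of a corrected consistency theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorea (2002) stated that kernel estimators of the transition density of a uniformly ergodic Markov chain, relative to a σ-finite measure, are strongly consistent under continuity, positivity and window assumptions. We give a short proof that uses no martingale decomposition, spectral theory or quoted concentration inequality. It allows any initial law and smaller windows. It requires a tail condition on the weights, which the original paper treats as a consequence of its hypotheses. Two examples show that the condition does not follow from them, and that the printed statement is false without it. The condition is automatic for Gaussian kernels and for bounded kernels of compact support.

**Keywords:** kernel estimates; transition density; uniform ergodicity.

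**Mathematical subject classification:** 62G05, 62M05, 60F15.

## 1 Introduction

The kernel method of Rosenblatt (1956) and Parzen (1962) estimates a density at $z\in R^d$ by averaging over the sample the weight

$$W(h,z,u)=h^{-d}K\Big(\frac{z-u}{h}\Big),\qquad h=h_n\to0, \tag{1}$$

where $K$ is a probability density. Roussas (1969) applied the method to Markov chains. Dorea (2002) allowed general weights $W$, and a chain $\{X_n\}_{n\ge1}$ on $E\subset R^d$ with transition kernel $P(u,dv)=t(u,v)\nu(dv)$, where $\nu$ is σ-finite. Fix $x,y\in E$ and put $a_n=W(h_n,x,\cdot)$ and $b_n=W(h_n,y,\cdot)$. The estimator of $t(x,y)$ is $t_n=q_n/p_n$, where

$$p_n=\frac1n\sum_{k=1}^n a_n(X_k),\qquad q_n=\frac1n\sum_{k=1}^n a_n(X_k)b_n(X_{k+1}), \tag{2}$$

and $t_n=0$ if $p_n=0$. Theorem 1 of Dorea (2002) gives conditions for $t_n\to t(x,y)$ almost surely when the chain is uniformly ergodic.

The original proof turns each sum in (2) into a martingale by means of an infinite series of conditional expectations. It then applies an inequality of Devroye (1991). One could cite Glynn and Ormoneit (2002) instead, but their inequality rests on the same construction. The short proofs of concentration inequalities by Huang and Li (2024) and Kachaiev (2026) start from gap conditions in $L^2$. Using them here would require a further passage from uniform ergodicity to such a condition for the pairs $(X_k,X_{k+1})$.

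In this note we use only the Markov property, Markov's inequality and the bound $e^s\le1+s+s^2$ for $|s|\le1$, followed by the Borel-Cantelli lemma. We split each sum into $O(\log n)$ arithmetic progressions, along which the chain forgets its past. The splitting costs a logarithm. But the summands are nonnegative with bounded mean, so their variance is at most of the order of their maximum, not its square. This more than repays the logarithm, and it makes the martingale construction unnecessary.

The ingredients are known. The splitting goes back to Hoeffding (1963) for $m$-dependent variables, and Chung et al. (2012) and Paulin (2015) use it for Markov chains. The closest arguments we know are those of Duchi et al. (2012) and Agarwal and Duchi (2013), who apply martingale inequalities along the progressions. The use of the variance in an exponential moment is Bernstein's, and Lemma 1 is the Bochner argument found in Parzen (1962). Sharper tail bounds than ours are available with more work; see Paulin (2015). Our contribution is the short route to the theorem, together with a correction.

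The correction is needed because the printed theorem is false as it stands (Proposition 1). Its proof uses two limit relations for the bias that do not follow from its hypotheses. We assume special cases of these relations, as Condition 2, and prove the full conclusion under a weaker window condition. Neither part of Condition 2 can be omitted, and given the first part, the second is necessary and sufficient for consistency. The intended applications, to continuous densities on $R^d$ and to finite state spaces, are covered (Remark 3).

## 2 Preliminaries and Main Result

All functions and all balls are assumed measurable. Let $p$ be a stationary density, and put

$$\pi(du)=p(u)\nu(du),\qquad Q(du,dv)=p(u)t(u,v)\nu(du)\nu(dv).$$

Both marginals of the probability $Q$ equal $\pi$. We write $\mu g=\int g\,d\mu$ and $\|\mu\|=\sup_{|g|\le1}|\mu g|$. On $E^2$ we use the norm $|(u,v)|=\max(|u|,|v|)$. The stationary means of (2) are

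$$\bar p_n=\pi a_n,\qquad \bar q_n=\int a_n(u)b_n(v)\,Q(du,dv).$$

The law of $X_1$ is arbitrary. The next definition and Condition 1 are those of Dorea (2002).

**Definition 1.** Let $\lambda$ be $\nu$ or $\nu^2=\nu\times\nu$. We write $s\in C_\lambda(g)$ if, for every $\epsilon>0$, the bound $|g-g(s)|\le\epsilon$ holds $\lambda$-almost everywhere on some ball centred at $s$.

**Condition 1.** (a) The chain is uniformly ergodic: $\sup_u\|P^n(u,\cdot)-\pi\|\to0$.

(b) The windows $h=h_n>0$ tend to $0$. For $z=x,y$, the quantity $\gamma_h(z)=\nu\{u:|u-z|\le h\}$ has a finite limit.

(c) For $z=x,y$, the weight $W(h,z,\cdot)$ is a probability density with respect to $\nu$. For each $\delta>0$, on the set $\{u:|u-z|>\delta\}$ it is bounded uniformly in $n$ and tends pointwise to $0$. Finally, for some constant $L$ and all large $n$,

$$\gamma_h(z)W(h,z,\cdot)\le L. \tag{3}$$

**Condition 2.** For every $\delta>0$:

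(a) $\displaystyle\int_{|u-z|>\delta}W(h,z,u)\,\nu(du)\to0$ for $z=x,y$;

(b) $\displaystyle r_n(\delta)=\int_{|(u,v)-(x,y)|>\delta}a_n(u)b_n(v)\,Q(du,dv)\to0$.

**Remark 1.** Condition 2(a) is formula (10) of Dorea (2002), applied to the indicator of a small ball. Condition 2(b) is formula (12) there, applied to $p(u)t(u,v)$ cut off near $(x,y)$. Both formulas are presented as consequences of Condition 1. The first can fail when $\nu$ is infinite, because the mass of the weights may escape. The second is derived by bounding the tail of $a_nb_n$ by the sum of the tails of $a_n$ and $b_n$. This overlooks that one factor may be of order $1/\gamma_h$ where the other is small.

The first lemma handles the bias and the second handles the random error.

**Lemma 1.** *Let $g\ge0$ be $\lambda$-integrable and $s\in C_\lambda(g)$. Let $w_n$ be probability densities with respect to $\lambda$, each bounded, such that $\int_{|u-s|>\delta}w_n\,d\lambda\to0$ for all $\delta>0$. Then $\int w_ng\,d\lambda\to g(s)$ if and only if $\int_{|u-s|>\delta}w_ng\,d\lambda\to0$ for all $\delta>0$.*

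**Lemma 2.** *Assume Condition 1(a). Let $f_n:E^2\to[0,M_n]$, where $0<M_n=o(n/\log^2n)$ and $Qf_n\le1$. Then*

$$\frac1n\sum_{k=1}^nf_n(X_k,X_{k+1})-Qf_n\to0\quad\text{almost surely.}$$

**Theorem 1.** *Assume Condition 1. Let $x\in C_\nu(p)$, $p(x)>0$ and $(x,y)\in C_{\nu^2}(t)$, and suppose that*

$$\frac{n\gamma_h(x)\gamma_h(y)}{\log^2n}\to\infty. \tag{4}$$

*Then the following hold for every initial law.*

*(a) Almost surely, $p_n=\bar p_n+o(1+\bar p_n)$ and $q_n=\bar q_n+o(1+\bar q_n)$. In particular, whenever $\bar p_n\to p(x)$ and $\bar q_n\to p(x)t(x,y)$,*

$$\mathbb P\Big(\lim_{n\to\infty}t_n=t(x,y)\Big)=1. \tag{5}$$

*(b) Condition 2 implies (5). Conversely, Condition 2(a) and (5) imply Condition 2(b).*

**Remark 2.** The window condition of Dorea (2002) is

$$\sum_{n\ge1}\exp\{-\alpha n\gamma_h^2(x)\gamma_h^2(y)\}<\infty\quad\text{for all }\alpha>0. \tag{6}$$

The terms of this series tend to $0$, so $n\gamma_h(x)\gamma_h(y)\ge\sqrt n$ for large $n$. Thus (6) implies (4). For Lebesgue measure on $R^d$ and $h=n^{-\beta}$, condition (6) requires $\beta<1/(4d)$, while (4) requires only $\beta<1/(2d)$.

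**Remark 3.** Under the assumptions of Theorem 1, Condition 2 holds in the usual cases. Part (a) holds for finite $\nu$ by dominated convergence. It holds for the weights (1) with Lebesgue measure by a change of variables. Part (b) then holds in each of the following situations. We use that $\bar p_n$ is bounded, since $p$ is essentially bounded near $x$ and $a_n$ is uniformly bounded away from $x$.

(a) *The weights are (1), with $K$ bounded and $|s|^{2d}K(s)\to0$ as $|s|\to\infty$.* This includes the Gaussian kernel and bounded kernels of compact support. Here

$$r_n(\delta)\le h^{-2d}\,\sup K\,\sup_{|s|>\delta/h}K(s)\to0.$$

(b) *The weights are (1), with $|s|^dK(s)\to0$, and $p$ is bounded near $y$.* Then $\pi b_n$ is bounded too. Since the marginals of $Q$ equal $\pi$,

$$r_n(\delta)\le(\pi a_n+\pi b_n)\,h^{-d}\sup_{|s|>\delta/h}K(s)\to0.$$

(c) *The density $t$ is bounded,* as on a finite state space with counting measure. Here

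$$r_n(\delta)\le\sup t\,\Big(\int_{|u-x|>\delta}a_n\,d\pi+\bar p_n\int_{|v-y|>\delta}b_n\,d\nu\Big)\to0.$$

**Proposition 1.** *Neither part of Condition 2 can be omitted from the first assertion of Theorem 1(b), even for a stationary chain on $R$ with Lebesgue measure and windows satisfying (6).*

## 3 Proof of the Results

**Proof of Lemma 1.** Given $\epsilon>0$, every sufficiently small $\delta$ satisfies

$$\Big|\int w_ng\,d\lambda-g(s)-\int_{|u-s|>\delta}w_ng\,d\lambda\Big|\le\epsilon+g(s)\int_{|u-s|>\delta}w_n\,d\lambda=\epsilon+o(1).$$

This gives the "if" part. Conversely, if $\int w_ng\,d\lambda\to g(s)$, it gives $\limsup_n\int_{|u-s|>\delta}w_ng\,d\lambda\le\epsilon$ for small $\delta$, and hence for all $\delta$ by monotonicity. □

**Proof of Lemma 2.** Choose $\ell\ge1$ with $\sup_u\|P^\ell(u,\cdot)-\pi\|\le1/2$. For large $n$ and either sign, put

$$m=1+\ell\lceil\log_2n\rceil,\qquad \varphi=\pm\frac{m\,(f_n-Qf_n)}{\sqrt{nM_n}},\qquad Z_k=\varphi(X_k,X_{k+1}).$$

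(i) We have $|\varphi|\le m\sqrt{M_n/n}\le1$ and $Q\varphi=0$. Also $Q\varphi^2\le m^2/n$, because $Qf_n^2\le M_nQf_n\le M_n$. The bound $e^s\le1+s+s^2$ therefore gives $Qe^\varphi\le1+m^2/n$.

(ii) Let $g(u)=\int e^{\varphi(u,v)}P(u,dv)$, so that $0\le g\le3$ and $\pi g=Qe^\varphi$. Applied to a function of $\pi$-mean zero, $P^\ell$ preserves the mean and at least halves the supremum norm. Applying it $\lceil\log_2n\rceil$ times to $g-\pi g$ gives $P^{m-1}g\le\pi g+3/n$. By the Markov property, and since $m\ge2$,

$$\mathbb E\big(e^{Z_{k+m}}\mid X_1,\dots,X_{k+1}\big)=P^{m-1}g(X_{k+1})\le1+\frac{2m^2}{n}. \tag{7}$$

(iii) For $1\le j\le m$, let $T_j=Z_j+Z_{j+m}+Z_{j+2m}+\cdots$, with indices at most $n$. Use (7) to remove the terms after the first, starting from the last. There are at most $n/m$ of them, and $Z_j\le1$, so

$$\mathbb Ee^{T_j}\le e\,(1+2m^2/n)^{n/m}\le e^{1+2m}.$$

Markov's inequality and $m\ge\log n$ now give

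$$\mathbb P\Big(\sum_{k=1}^nZ_k>4m^2\Big)\le\sum_{j=1}^m\mathbb P(T_j>4m)\le me^{1-2m}\le\frac{em}{n^2}.$$

This is summable, since $m=O(\log n)$. By the Borel-Cantelli lemma, applied to both signs, almost surely for all large $n$

$$\Big|\frac1n\sum_{k=1}^nf_n(X_k,X_{k+1})-Qf_n\Big|\le4m\sqrt{M_n/n}\to0.\qquad\square$$

**Proof of Theorem 1.** (i) By (3), for large $n$ we have $a_n\le L/\gamma_h(x)$ and $a_n(u)b_n(v)\le L^2/(\gamma_h(x)\gamma_h(y))$. Both bounds are $o(n/\log^2n)$, by (4) and Condition 1(b). Part (a) is then Lemma 2 applied to

$$f_n(u,v)=\frac{a_n(u)}{1+\bar p_n}\qquad\text{and}\qquad f_n(u,v)=\frac{a_n(u)b_n(v)}{1+\bar q_n}.$$

(ii) Now assume Condition 2(a). By Condition 1(c) and dominated convergence, $\int_{|u-x|>\delta}a_np\,d\nu\to0$. Lemma 1 gives $\bar p_n\to p(x)$, so $p_n\to p(x)>0$ almost surely. By part (a), (5) is therefore equivalent to $\bar q_n\to p(x)t(x,y)$.

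(iii) Take $\lambda=\nu^2$, $w_n(u,v)=a_n(u)b_n(v)$ and $g(u,v)=p(u)t(u,v)$. The continuity assumptions give $(x,y)\in C_{\nu^2}(g)$. The mass of $w_n$ outside the $\delta$-ball about $(x,y)$ is at most the sum of the two integrals in Condition 2(a), so it tends to $0$. By Lemma 1, $\bar q_n\to p(x)t(x,y)$ if and only if Condition 2(b) holds. □

**Proof of Proposition 1.** Let $\nu$ be Lebesgue measure on $R$ and let $h=n^{-1/5}$. Then $\gamma_h=2h$, so (6) and Condition 1(b) hold.

(i) *Condition 2(a) cannot be omitted.* Let the $X_k$ be independent with standard normal density $p$, so that $t(u,v)=p(v)$. Take any $x,y$ and

$$W(h,z,u)=\frac1{4h}1_{\{|u-z|\le h\}}+\frac h4\,1_{\{|u-z|\le1/h\}}.$$

These are densities, and (3) holds with $L=1$. Once $h<\delta$, they are at most $h/4$ on $\{|u-z|>\delta\}$. Hence Condition 1 holds. We have $\pi a_n\to p(x)/2$ and $\pi b_n\to p(y)/2$. Condition 2(b) holds because $r_n(\delta)\le h(\pi a_n+\pi b_n)/4$ for $h<\delta$. But $\bar q_n=(\pi a_n)(\pi b_n)$, so Theorem 1(a) gives $t_n\to t(x,y)/2$ almost surely.

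(ii) *Condition 2(b) cannot be omitted.* Use the weights (1) with $K(s)=\frac14(1+|s|)^{-3/2}$, that is,

$$W(h,z,u)=\tfrac14h^{1/2}(h+|u-z|)^{-3/2}.$$

They satisfy Conditions 1(c) and 2(a), as well as the classical requirement $|s|K(s)\to0$. Consider the two symmetric densities

$$\psi_0(v)=\tfrac12\,1_{\{|v|<1\}},\qquad \psi_1(v)=\tfrac18|v|^{-3/4}\,1_{\{0<|v|<1\}}.$$

Let $t(u,\cdot)=\psi_0$ for $u>0$ and $t(u,\cdot)=\psi_1$ for $u\le0$. From any state the next state is positive with probability $1/2$. Thus $P^2(u,\cdot)=\pi$ for all $u$, with $p=(\psi_0+\psi_1)/2$, and the chain is uniformly ergodic.

Take $x=1/2$ and $y=0$. Then $p$ is continuous and positive at $x$, and $t=1/2$ near $(x,y)$. The rectangle $(-1,0)\times[-h,h]$ has $Q$-measure $h^{1/4}/2$. On it, $a_n(u)\ge ch^{1/2}$ and $b_n(v)\ge c/h$ for an absolute constant $c>0$. Therefore

$$\bar q_n\ge\tfrac12c^2h^{-1/4}\to\infty.$$

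By Theorem 1(a), $q_n\to\infty$ almost surely. By step (ii) of its proof, $p_n\to p(x)$ almost surely. Hence $t_n\to\infty$ almost surely. □

## References

[1] Agarwal, A. and Duchi, J.C. - *The generalization ability of online algorithms for dependent data*, IEEE Trans. Inform. Theory, **59** (2013), 573–587.

[2] Chung, K.-M., Lam, H., Liu, Z. and Mitzenmacher, M. - *Chernoff-Hoeffding bounds for Markov chains: generalized and simplified*, arXiv:1201.0559, (2012).

[3] Devroye, L. - *Exponential inequalities in nonparametric estimation*, In: G.G. Roussas (ed), Nonparametric Functional Estimation and Related Topics, Kluwer, 31–44, (1991).

[4] Dorea, C.C.Y. - *Strong consistency of kernel estimators for Markov transition densities*, Bull. Braz. Math. Soc. (N.S.), **33** (2002), 409–418.

[5] Duchi, J.C., Agarwal, A., Johansson, M. and Jordan, M.I. - *Ergodic mirror descent*, SIAM J. Optim., **22** (2012), 1549–1578.

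[6] Glynn, P.W. and Ormoneit, D. - *Hoeffding's inequality for uniformly ergodic Markov chains*, Statistics & Probability Letters, **56** (2002), 143–146.

[7] Hoeffding, W. - *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., **58** (1963), 13–30.

[8] Huang, D. and Li, X. - *Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof*, arXiv:2408.04930, (2024).

[9] Kachaiev, O. - *A short operator proof of Hoeffding inequalities for Markov chains*, arXiv:2609.23098, (2026).

[10] Parzen, E. - *On estimation of a probability density function and mode*, Annals of Math. Statistics, **33** (1962), 1065–1076.

[11] Paulin, D. - *Concentration inequalities for Markov chains by Marton couplings and spectral methods*, Electron. J. Probab., **20** (2015), no. 79, 1–32.

[12] Rosenblatt, M. - *Remarks on some nonparametric estimates of a density function*, Annals of Math. Statistics, **27** (1956), 832–837.

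[13] Roussas, G.G. - *Nonparametric estimation in Markov processes*, Annals of the Inst. of Statistical Math., **21** (1969), 73–87.
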